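\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Prox}{Prox}

\begin{document}
\title{A Short Proof of the Optimality Conditions for the Slide Loss Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the support vector machine with the Slide loss ($\ell_s$-SVM), Li and Zhang showed that every proximal stationary point is a local minimizer, and that every local minimizer avoiding the concave corner of the loss is proximal stationary for an explicit range of the proximal parameter. Their proof uses limiting subdifferential calculus, a closed form of the proximal operator, and a further case analysis in each direction. We give a short self-contained proof that needs none of these. Both directions follow from one scalar estimate and one expansion of the objective. The proof also shows that one of the four thresholds on the proximal parameter is unnecessary, and it corrects a misprint in the bound on the multipliers. The results on $\ell_s$ support vectors and on the limit of $\ell_s$-ADMM follow in a few lines.
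\end{abstract}

\section{Introduction}
The support vector machine (SVM) of Cortes and Vapnik~\cite{cortes} selects a separating hyperplane by balancing the width of the margin against a loss on the training samples. For samples $(\bm{x}_i,y_i)\in\mathbb{R}^n\times\{+1,-1\}$, $i\in[m]:=\{1,\dots,m\}$, a loss $\ell$ and a weight $C>0$, it solves
\begin{equation}\label{svm}
\min_{\bm{w}\in\mathbb{R}^n,\,b\in\mathbb{R}}\ \frac12\|\bm{w}\|^2+C\sum_{i=1}^m\ell\bigl(1-y_i(\langle\bm{w},\bm{x}_i\rangle+b)\bigr).
\end{equation}
Bounded losses limit the influence of outliers, but they make \eqref{svm} nonconvex, so one needs a checkable description of its local minimizers.

Wang et al.~\cite{wang01} used proximal stationary points for this purpose in the case of the $0/1$ loss, and Wang, Shao and Xiu~\cite{wangramp} treated the ramp loss. These papers show that proximal stationary points are local minimizers, and that global minimizers are proximal stationary under a rank condition. Kernel and matrix models are studied in~\cite{lin,chen}. The work closest to ours is that of Li and Zhang~\cite{lizhang}, who introduced the Slide loss
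\begin{equation*}
\ell_s(t):=\min\Bigl\{1,\max\Bigl\{0,\frac{t-\epsilon}{v-\epsilon}\Bigr\}\Bigr\},\qquad 0\le\epsilon<v\le1 .
\end{equation*}
Problem \eqref{svm} with $\ell=\ell_s$ is called $\ell_s$-SVM. Their main theorem~\cite[Theorem~5]{lizhang} relates its local minimizers and proximal stationary points in both directions. It has no rank condition, and it gives explicit ranges for the proximal parameter and the multipliers.

The proof in~\cite{lizhang} starts from the limiting subdifferential of $\ell_s$ and from its proximal operator, which is computed in 21 cases. Necessity then takes a nonsmooth chain rule and seven cases, and sufficiency takes seven index sets in two parameter regimes. The recent treatment of a hybrid truncated loss by Yang et al.~\cite{yang} is likewise built on formulas for the subdifferential and the proximal operator.

The qualitative reason for such theorems is known. For the sum of a convex function and a piecewise affine function, directional stationary points are local minimizers. See Cui and Pang~\cite{cuipang}, and Tian and So~\cite{tianso} for the $\rho$-margin loss SVM. Dao and Tam~\cite{daotam} relate fixed points of proximal methods to local minimizers for minima of finitely many convex functions. Zhang, Xiu and Qi~\cite{zhangxiuqi} study local minimizers of the $0/1$ and ramp loss models through convex programs. These results do not supply the constants of~\cite{lizhang}, and we use none of them.

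In this paper, we prove the theorem of Li and Zhang, including its constants, from the definitions. The main contributions are the following.
\begin{itemize}
\item We replace the computation of the proximal operator by a single estimate, \eqref{key} below. A tangent line at $t$ stays below the loss within distance $|t-v|$ of $t$, and farther away it can overtake the loss only at a bounded rate. Completing a square then gives three of the four thresholds of~\cite{lizhang} at once, and the fourth is not needed.
\item We derive necessity and sufficiency from the same identity, with no subdifferential calculus, multiplier theorem or division into parameter regimes. The multiplier bound comes out in the form reached in the proof in~\cite{lizhang}. The statement there has $v$ in place of $v-\epsilon$, and we show by an example that this misprint must be corrected.
\end{itemize}
Three ingredients are borrowed. Reading a proximal inclusion as a quadratic lower bound is standard in the theory of proximal subgradients~\cite[Chapter~8]{rw}. Descending along a subgradient of least norm is classical~\cite{hul}. The reduction of sufficiency to a local tangent inequality for the loss already appears in~\cite{lizhang}.

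Section~\ref{sec:loss} proves the scalar estimate, and Section~\ref{sec:opt} proves the main theorem. These two sections contain the whole argument. Section~\ref{sec:alg} deduces the remaining theorems of~\cite{lizhang}, and Section~\ref{sec:con} concludes.

\section{Scalar analysis for $\ell_s$ loss function}\label{sec:loss}
Put $\varphi:=C\ell_s$ and $\kappa:=C/(v-\epsilon)$. The function $\varphi$ is continuous and piecewise linear, with values in $[0,C]$, corners at $\epsilon$ and $v$, and successive slopes $0,\kappa,0$. In particular, it is convex on $(-\infty,v]$ and on $[v,\infty)$. We write $\varphi'_-$ and $\varphi'_+$ for its left and right derivatives.

\begin{definition}
For $t,\lambda,h\in\mathbb{R}$, let
\begin{equation*}
K(t):=\{\lambda:\ \varphi'_-(t)\le-\lambda\le\varphi'_+(t)\},\qquad
R_{t,\lambda}(h):=\varphi(t+h)-\varphi(t)+\lambda h .
\end{equation*}
\end{definition}
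Thus $K(v)=\emptyset$, while for $t\ne v$ the set $K(t)$ is a nonempty closed subinterval of $[-\kappa,0]$.

For $\gamma>0$, let $\Prox_{\gamma f}(\bm{s})$ be the set of global minimizers of $f(\cdot)+\frac1{2\gamma}\|\cdot-\bm{s}\|^2$. Comparing the values at $t+h$ and $t$, we see that $t\in\Prox_{\gamma\varphi}(t-\gamma\lambda)$ if and only if
\begin{equation}\label{prox}
R_{t,\lambda}(h)\ge-\frac{h^2}{2\gamma}\qquad\text{for all }h\in\mathbb{R}.
\end{equation}
The next proposition contains everything we need about this condition.

\begin{proposition}\label{prop}
Let $t,\lambda\in\mathbb{R}$ and $\gamma>0$.
\begin{itemize}
\item[(a)] If \eqref{prox} holds, then $\lambda\in K(t)$ and $\lambda^2\le 2C/\gamma$.
\item[(b)] If $\lambda\in K(t)$, then $\rho:=|t-v|>0$ and
\begin{equation}\label{key}
R_{t,\lambda}(h)\ \ge\ -\kappa\max\{|h|-\rho,\,0\}\ \ge\ -\frac{\kappa h^2}{4\rho}\qquad\text{for all }h\in\mathbb{R}.
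\end{equation}
Hence \eqref{prox} holds when $\gamma\le2\rho/\kappa$. If moreover $t<\epsilon$, it holds for every $\gamma$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Dividing \eqref{prox} by $|h|$ and letting $h\to0$ from each side gives $\lambda\in K(t)$. Taking $h=-\gamma\lambda$ gives
\begin{equation}\label{test}
\tfrac12\gamma\lambda^2\le\varphi(t-\gamma\lambda)-\varphi(t)\le C-\varphi(t)\le C .
\end{equation}

(b) We have $\rho>0$ because $K(v)=\emptyset$. Write $R:=R_{t,\lambda}$. The interval $[t-\rho,t+\rho]$ lies on one side of $v$, so $R$ is convex on $[-\rho,\rho]$. Since $R'_-(0)\le0\le R'_+(0)$, we get $R\ge R(0)=0$ on $[-\rho,\rho]$. On the whole line, the slopes of $R$ are $\lambda$ and $\kappa+\lambda$, which lie in $[-\kappa,\kappa]$. This proves the first inequality in \eqref{key}. The second follows from
\begin{equation*}
h^2-4\rho(|h|-\rho)=(|h|-2\rho)^2\ge0 .
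\end{equation*}
Finally, if $t<\epsilon$, then $\lambda=0$ and $\varphi(t)=0$, so $R\ge0$ everywhere.
\end{proof}

\section{Optimality conditions for $\ell_s$-SVM}\label{sec:opt}
We keep the notation of~\cite{lizhang}. Let $A$ be the matrix with rows $y_i\bm{x}_i^\top$, let $\bm{y}:=(y_1,\dots,y_m)^\top$ and $B:=[A\ \ \bm{y}]$, and let $\mathcal{L}_s(\bm{u}):=\sum_i\ell_s(u_i)$. Then $\ell_s$-SVM reads
\begin{equation}\label{pro}
\min_{\bm{w},b,\bm{u}}\ \frac12\|\bm{w}\|^2+C\mathcal{L}_s(\bm{u})\quad\text{s.t.}\quad\bm{u}+A\bm{w}+b\bm{y}=\bm{1}.
\end{equation}

\begin{definition}[\cite{lizhang}]
A feasible point $(\bm{w}^*;b^*;\bm{u}^*)$ of \eqref{pro} is a \emph{proximal stationary point}, with multiplier $\bm{\lambda}^*\in\mathbb{R}^m$ and parameter $\gamma>0$, if
\begin{equation}\label{sta}
\bm{w}^*+A^\top\bm{\lambda}^*=\bm{0},\qquad
\langle\bm{y},\bm{\lambda}^*\rangle=0,\qquad
\bm{u}^*\in\Prox_{\gamma C\mathcal{L}_s}(\bm{u}^*-\gamma\bm{\lambda}^*).
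\end{equation}
\end{definition}
Since $\mathcal{L}_s$ is separable, the inclusion in \eqref{sta} says that each pair $(t,\lambda)=(u_i^*,\lambda_i^*)$ satisfies \eqref{prox}.

With minima taken over $i\in[m]$ and $\min\emptyset:=\infty$, the thresholds of~\cite{lizhang} are
\begin{equation*}
\gamma_1^*:=\min_{u_i^*>v}\frac{2(u_i^*-v)}{\kappa},\quad
\gamma_2^*:=\min_{\epsilon<u_i^*<v}\frac{2(v-u_i^*)}{\kappa},\quad
\gamma_3^*:=\min_{u_i^*=\epsilon}\frac{2(v-\epsilon)}{\kappa},\quad
\gamma_4^*:=\min_{u_i^*>\epsilon}\frac{(u_i^*-\epsilon)^2}{2C},
\end{equation*}
and $\gamma^*:=\min\{\gamma_1^*,\gamma_2^*,\gamma_3^*,\gamma_4^*\}$. When the set $E^*:=\{i:u_i^*=v\}$ is empty, the first three combine into one expression:
\begin{equation*}
\bar\gamma:=\min_{u_i^*\ge\epsilon}\frac{2|u_i^*-v|}{\kappa}=\min\{\gamma_1^*,\gamma_2^*,\gamma_3^*\}\ \ge\ \gamma^*>0 .
\end{equation*}

\begin{theorem}\label{main}
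The following statements hold for problem \eqref{pro}.
\begin{itemize}
\item[(i)] A local minimizer $(\bm{w}^*;b^*;\bm{u}^*)$ with $E^*=\emptyset$ is a proximal stationary point for every real $\gamma$ with $0<\gamma\le\bar\gamma$, and in particular for $0<\gamma\le\gamma^*$.
\item[(ii)] A proximal stationary point $(\bm{w}^*;b^*;\bm{u}^*)$ with multiplier $\bm{\lambda}^*$ and parameter $\gamma>0$ is a local minimizer. Moreover, $E^*=\emptyset$ and
\begin{equation}\label{range}
-\min\Bigl\{\frac{C}{v-\epsilon},\sqrt{\frac{2C}{\gamma}}\Bigr\}\le\lambda_i^*\le0\qquad\text{for all }i\in[m].
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Put $\bm{z}:=(\bm{w};b)$ and $F(\bm{z}):=\frac12\|\bm{w}\|^2+C\mathcal{L}_s(\bm{1}-B\bm{z})$. The constraint says $\bm{u}=\bm{1}-B\bm{z}$, so the local minimizers of \eqref{pro} correspond to those of $F$. Let
\begin{equation*}
\bm{r}(\bm{\lambda}):=(\bm{w}^*;0)+B^\top\bm{\lambda},
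\end{equation*}
so that the two equations in \eqref{sta} read $\bm{r}(\bm{\lambda}^*)=\bm{0}$. For any $\bm{\lambda}\in\mathbb{R}^m$ and any step $\bm{d}=(\bm{d}_w;d_b)$, we have
\begin{equation}\label{expand}
F(\bm{z}^*+\bm{d})-F(\bm{z}^*)=\frac12\|\bm{d}_w\|^2+\langle\bm{r}(\bm{\lambda}),\bm{d}\rangle+\sum_{i=1}^mR_{u_i^*,\lambda_i}(h_i),\qquad\bm{h}:=-B\bm{d},
\end{equation}
because the terms $\langle B^\top\bm{\lambda},\bm{d}\rangle$ and $\langle\bm{\lambda},\bm{h}\rangle$ on the right cancel.

(i) Since $E^*=\emptyset$, the box $\mathcal{K}:=K(u_1^*)\times\dots\times K(u_m^*)$ is nonempty and compact. Choose $\bm{\lambda}^*\in\mathcal{K}$ such that $\bm{r}^*:=\bm{r}(\bm{\lambda}^*)$ has least norm. As $\bm{r}^*$ is the point of the convex set $\bm{r}(\mathcal{K})$ nearest to the origin,
\begin{equation*}
\langle\bm{r}(\bm{\lambda}),\bm{r}^*\rangle\ge\|\bm{r}^*\|^2\qquad\text{for all }\bm{\lambda}\in\mathcal{K}.
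\end{equation*}
Take $\bm{d}=-\tau\bm{r}^*$ with $\tau>0$, so that $\bm{h}=\tau B\bm{r}^*$. Let $\lambda_i:=-\varphi'_+(u_i^*)$ if $(B\bm{r}^*)_i\ge0$, and $\lambda_i:=-\varphi'_-(u_i^*)$ otherwise. Then $\bm{\lambda}\in\mathcal{K}$. Since $\varphi$ is piecewise linear, every $R_{u_i^*,\lambda_i}(h_i)$ vanishes for small $\tau$. Local minimality and \eqref{expand} now give
\begin{equation*}
0\le F(\bm{z}^*-\tau\bm{r}^*)-F(\bm{z}^*)\le\bigl(\tfrac12\tau^2-\tau\bigr)\|\bm{r}^*\|^2
\end{equation*}
for small $\tau>0$, so $\bm{r}^*=\bm{0}$. If $0<\gamma\le\bar\gamma$, then each $i$ has $u_i^*<\epsilon$ or $\gamma\le2|u_i^*-v|/\kappa$. By Proposition~\ref{prop}(b), each pair $(u_i^*,\lambda_i^*)$ satisfies \eqref{prox}. This proves \eqref{sta}.

(ii) Proposition~\ref{prop}(a) gives $\lambda_i^*\in K(u_i^*)\subseteq[-\kappa,0]$ and $(\lambda_i^*)^2\le2C/\gamma$. Hence \eqref{range} holds and $E^*=\emptyset$. For all sufficiently small $\bm{d}$ we therefore have $|h_i|\le|u_i^*-v|$ for every $i$, and then $R_{u_i^*,\lambda_i^*}(h_i)\ge0$ by \eqref{key}. Since $\bm{r}(\bm{\lambda}^*)=\bm{0}$, identity \eqref{expand} yields
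\begin{equation*}
F(\bm{z}^*+\bm{d})-F(\bm{z}^*)\ge\tfrac12\|\bm{d}_w\|^2\ge0 .\qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{rem}
The minimum in \eqref{range} equals $C/(v-\epsilon)$ for $\gamma C<2(v-\epsilon)^2$, and $\sqrt{2C/\gamma}$ otherwise. These are the bounds derived in the proof of~\cite[Theorem~5]{lizhang} and used later in that paper. The printed statement instead asserts $\lambda_i^*\in[-C/v,0]$ for $\gamma C<2v^2$, and $\lambda_i^*\in[-\sqrt{2C/\gamma},0]$ for $\gamma C\ge2v^2$. The second assertion follows from \eqref{range}, and so does the first when $\epsilon=0$. For $\epsilon>0$ the first is false, as the next example shows. The example also shows that $\bar\gamma$ cannot be increased in general.
\end{remark}

\begin{example}
Let $\epsilon>0$, $n=1$, $m=2$, $x_1=y_1=1$ and $x_2=y_2=-1$. Put $t:=(\epsilon+v)/2$ and $C:=(1-t)(v-\epsilon)/2$, so that $2\kappa=1-t$. The point $w^*=2\kappa$, $b^*=0$, $\bm{u}^*=(t,t)^\top$ is feasible, and
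\begin{equation*}
\bar\gamma=(v-\epsilon)^2/C=8\gamma^* .
\end{equation*}
The two equations in \eqref{sta} have the unique solution $\lambda_1^*=\lambda_2^*=-\kappa\in K(t)$. By Proposition~\ref{prop}(b), the point is proximal stationary for $0<\gamma\le\bar\gamma$, and so it is a local minimizer. For these $\gamma$ we have $\gamma C<2v^2$, yet $\lambda_i^*=-C/(v-\epsilon)<-C/v$. Conversely, since $\varphi(t)=C/2$, inequality \eqref{test} shows that proximal stationarity requires $\gamma\kappa^2\le C$, that is, $\gamma\le\bar\gamma$.
\end{example}

\section{Consequences for the Fast Algorithm}\label{sec:alg}
In this section, we recover Theorems~6--8 of~\cite{lizhang}, again without a formula for the proximal operator.

\subsection{$\ell_s$ Support Vectors}
At a proximal stationary point, \eqref{sta} and \eqref{range} give $\bm{w}^*=-\sum_{i:\lambda_i^*<0}\lambda_i^*y_i\bm{x}_i$. The samples in this sum are the $\ell_s$ support vectors. The next statement locates them, as in~\cite[Theorems~6 and~7]{lizhang}.

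\begin{corollary}
At a proximal stationary point with multiplier $\bm{\lambda}^*$ and parameter $\gamma$, the margin $y_i(\langle\bm{w}^*,\bm{x}_i\rangle+b^*)$ equals $1-\epsilon$ if $-\kappa<\lambda_i^*<0$, and lies in $[1-v+\gamma\kappa/2,\,1-\epsilon]$ if $\lambda_i^*=-\kappa$. If $\gamma C\ge2(v-\epsilon)^2$, every $\ell_s$ support vector has margin $1-\epsilon$.
\end{corollary}
\begin{proof}
The margin is $1-u_i^*$, and $\lambda_i^*\in K(u_i^*)$. If $-\kappa<\lambda_i^*<0$, this forces $u_i^*=\epsilon$. If $\lambda_i^*=-\kappa$, it forces $\epsilon\le u_i^*<v$, and \eqref{test} gives $\gamma\kappa^2/2\le C-\varphi(u_i^*)=\kappa(v-u_i^*)$. Thus $\epsilon\le u_i^*\le v-\gamma\kappa/2$. The upper bound is at most $\epsilon$ when $\gamma C\ge2(v-\epsilon)^2$.
\end{proof}

\subsection{$\ell_s$-ADMM Framework}
Fix $\delta,\eta>0$, and write $\bm{e}^k:=\bm{u}^k+A\bm{w}^k+b^k\bm{y}-\bm{1}$ and $\bm{s}^k:=\bm{u}^k-\bm{e}^k-\bm{\lambda}^k/\delta$. At step $k$, the $\ell_s$-ADMM of~\cite{lizhang} selects a working set $T=T_k\subseteq[m]$ with complement $T_c$. Its updates satisfy
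\begin{align}
&\bm{u}^{k+1}\in\Prox_{(C/\delta)\mathcal{L}_s}(\bm{s}^k),\qquad\bm{u}^{k+1}_{T_c}=\bm{s}^k_{T_c},\label{upu}\\
&\bm{w}^{k+1}+A_T^\top\bigl(\bm{\lambda}^k+\delta(\bm{u}^{k+1}+A\bm{w}^{k+1}+b^k\bm{y}-\bm{1})\bigr)_T=\bm{0},\label{upw}\\
&\langle\bm{y},\bm{\lambda}^k+\delta\bm{e}^{k+1}\rangle=0,\label{upb}\\
&\bm{\lambda}^{k+1}_T=(\bm{\lambda}^k+\eta\delta\bm{e}^{k+1})_T,\qquad\bm{\lambda}^{k+1}_{T_c}=\bm{0},\label{upl}
\end{align}
where a set in a subscript selects components or rows. No other property of the working set is needed below.

\subsection{Convergence Analysis}
The proof of~\cite[Theorem~8]{lizhang} sends iterates $k$ and $k+1$ to the same limit, so convergence of the sequence is a hypothesis there. We make the same hypothesis and use the same device of fixing the working set along a subsequence.

\begin{corollary}
If $(\bm{w}^k;b^k;\bm{u}^k;\bm{\lambda}^k)$ converges to $(\bm{w}^*;b^*;\bm{u}^*;\bm{\lambda}^*)$, then $(\bm{w}^*;b^*;\bm{u}^*)$ is a proximal stationary point with multiplier $\bm{\lambda}^*$ and parameter $1/\delta$, and it is a local minimizer of \eqref{pro}.
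\end{corollary}
\begin{proof}
Let $\bm{e}^*$ and $\bm{s}^*=\bm{u}^*-\bm{e}^*-\bm{\lambda}^*/\delta$ be the limits of $\bm{e}^k$ and $\bm{s}^k$. Some set $T$ equals $T_k$ for infinitely many $k$, and we pass to the limit along those $k$. From \eqref{upl} we get $\bm{e}^*_T=\bm{0}$ and $\bm{\lambda}^*_{T_c}=\bm{0}$. The equation in \eqref{upu} then gives $\bm{e}^*_{T_c}=\bm{0}$. So the limit is feasible, and \eqref{upw} and \eqref{upb} become the two equations in \eqref{sta}. Since $\mathcal{L}_s$ is continuous, the inequalities defining the inclusion in \eqref{upu} pass to the limit. They give $\bm{u}^*\in\Prox_{(C/\delta)\mathcal{L}_s}(\bm{u}^*-\bm{\lambda}^*/\delta)$. Theorem~\ref{main}(ii) now applies.
\end{proof}

\section{Conclusion}\label{sec:con}
We have derived the optimality conditions of Li and Zhang for $\ell_s$-SVM from the scalar estimate \eqref{key} and the expansion \eqref{expand}. The argument gives the range $0<\gamma\le\bar\gamma$, which contains the original range and cannot be enlarged in general, together with the corrected multiplier bound \eqref{range}. The closed form of the proximal operator remains useful for running $\ell_s$-ADMM, but the optimality theory does not depend on it.

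\end{document}
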